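# Thompson Sampling May Gain Nothing from Recurring Latent States

Claude

*Autonomous unpublished manuscript*

## Abstract

In a non-stationary latent bandit, a user moves among $M$ hidden states, and the rewards of $K$ arms depend on the current state. Thompson sampling over the state and the reward model keeps all of its data, so one expects it to profit whenever a state returns. We show that in the worst case it does not. We construct instances with two states, a known Markov chain, and a correct prior with independent arms, on which exact Thompson sampling has Bayes regret $\tilde\Omega(\sqrt{KLn})$. Here $L$ bounds the expected number of stationary segments, and the horizon is any $n\ge KL^3$. This matches the best known upper bound, and it is also the rate of algorithms that restart after every change. On the same instances, a simple policy has regret $\tilde O(\sqrt{(K+L)n})$. We also obtain polynomial separations for shorter horizons, for more states, and for a wider class of algorithms that resample the model in every round.

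## 1 Introduction

A user of a recommender system rarely has a new intent in every session. More often, a few intents come back again and again. A system that has found the best item for an intent should not have to search the whole catalog when that intent returns.

Hong et al. (2020) model this as a *non-stationary latent bandit* and propose two Thompson sampling (TS) algorithms. The first, `mTS`, knows the reward model. The second, `umTS`, has only a prior over it and samples the model and the state from their joint posterior. Their regret bound for `umTS` contains a term $\varepsilon n$, where $\varepsilon$ is the width of the prior. They regard this term as conservative, because the posterior should narrow over time. They also present the absence of forgetting as an advantage over other non-stationary algorithms.

The later analysis of Min and Russo (2023) removes the linear term. With $L$ expected segments, it gives $\tilde O(\sqrt{KLn})$ for `umTS`. This bound does not depend on the number of states $M$, and restarting algorithms attain it too (Auer et al., 2019). Yet TS has regret $\tilde O(\sqrt{MLn})$ if the model is known, and $\tilde O(\sqrt{MKn})$ if the state is observed. It is natural to expect that `umTS` pays only the sum of these two costs.

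We show that this is false. Our results are the following.

- **The $\sqrt{KLn}$ rate is tight for `umTS`, even with two states.** This holds up to logarithmic factors for all $n\ge KL^3$. With $M$ states, our lower bound is the minimum of $n$, $\sqrt{KLn}$, and $(M^2K^2Ln^3)^{1/5}$.
- **The $\varepsilon n$ term can persist for a long time.** If the state changes at rate $p$ and $\varepsilon^2\lesssim Kp$, it persists for $\tilde\Omega(M^2K^2p/\varepsilon^4)$ rounds. This can be $K$ times longer than necessary.
- **The algorithm is at fault.** On all of our instances, exploring in bursts gives regret $\tilde O(\sqrt{M(K+L)n})$.

In our instances, a useful arm has the same long-run mean as a useless one. It can be recognized only from the correlation between pulls that are close in time. TS draws a new model in every round and so scatters its pulls over all arms. It then fails to learn the model because it does not know the state, and it fails to track the state because it does not know the model.

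Section 2 fixes the setting, and Section 3 describes the instances. Section 4 states our bounds, which are proved in the Appendix. Section 5 reviews related work, and Section 6 says what remains open.

## 2 Setting

There are $K$ arms and $M$ latent states. We use no context, which is a special case of the model of Hong et al. (2020). A reward model $\theta$ is drawn from a known prior. Independently, the states $S_1,\dots,S_n$ follow a Markov chain. In round $t$, the agent sees the history $\mathcal H_t=(A_1,R_1,\dots,A_{t-1},R_{t-1})$, pulls arm $A_t$, and receives a Bernoulli reward $R_t$ with mean $\mu(A_t,S_t;\theta)$. A *policy* maps histories to distributions over arms.

Let $A_{t,*}$ maximize $\mu(\cdot,S_t;\theta)$, with a fixed rule for ties. The *Bayes regret* is
$$
\mathcal{BR}(n)=\mathbb E\Big[\sum_{t=1}^n \mu(A_{t,*},S_t;\theta)-\mu(A_t,S_t;\theta)\Big].
$$
The algorithm `umTS` samples $(\tilde S,\tilde\theta)$ from the exact posterior of $(S_t,\theta)$ given $\mathcal H_t$, and pulls the arm that maximizes $\mu(\cdot,\tilde S;\tilde\theta)$. When $\theta$ is known, it is called `mTS`.

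A *segment* is a maximal interval on which the state is constant. We write $L$ for an upper bound on the expected number of segments. Hong et al. state their theorems with a particular upper bound, $\tilde L=1+pn$, where $p$ bounds the probability of leaving any state. We give results for both.

Logarithms are natural, $c$ and $C$ denote positive absolute constants, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log n$.

The following known bound is our benchmark.

**Proposition 1** (Russo and Van Roy, 2016; Min and Russo, 2023). *For any prior, `umTS` satisfies $\mathcal{BR}(n)\le\sqrt{\tfrac12KLn\log(2nK)}$. For `mTS`, $K$ can be replaced by $M$.*

## 3 Hard Instances

### 3.1 Construction

Throughout, $200\le K\le n$ and $2\le M\le K$. An instance has three further parameters:
$$
p\in(0,1],\qquad q\in\Big[\frac K{2n},\frac12\Big],\qquad \varepsilon\in\Big(0,\frac14\Big].
$$
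Put $m=M-1$, $f=q/m$, and $N=\lfloor (K-1)/m\rfloor$. Then $K/3\le mN\le K$.

**States.** The states are $0,1,\dots,m$. Let $\nu$ give probability $1-q$ to state $0$ and probability $f$ to each other state. The first state is drawn from $\nu$. In each later round, the state is *redrawn* from $\nu$ with probability $p$, and otherwise stays the same.

**Arms.** There are $m$ disjoint *groups* of $N$ *candidate* arms. The remaining arms, of which there is at least one, are *safe* and have mean $1/2+\varepsilon/4$ in every state.

**Prior.** Each candidate is *special* with probability $1/N$, independently of the others. A candidate that is not special has mean $1/2$ in every state. A special arm of group $k\in[m]$ has mean
$$
\mu_+=\tfrac12+\varepsilon(1-f)\ \text{ in state }k,\qquad \mu_-=\tfrac12-\varepsilon f\ \text{ in all other states.}
$$
We identify $\theta$ with $(U_1,\dots,U_m)$, where $U_k$ is the set of special arms of group $k$.

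If the state is $k\ge1$ and $U_k\ne\emptyset$, the optimal arms are those in $U_k$. Otherwise they are the safe arms. Every suboptimal pull costs between $\varepsilon/4$ and $\varepsilon$. Every mean is within $\varepsilon$ of its prior expectation, so our $\varepsilon$ is a valid choice of the parameter $\varepsilon$ in Theorem 2 of Hong et al.

The agent knows the transition matrix $\phi$, whereas that theorem uses a Dirichlet prior. This makes no difference. Under the Dirichlet prior with parameters $\alpha\phi$, the law of $S_{1:n}$ converges to ours as $\alpha\to\infty$. There are finitely many histories, and all reward sequences have positive likelihood. Hence the regret of `umTS` converges too, and our lower bounds hold for large $\alpha$ with a smaller constant.

### 3.2 Resampling Policies

For a candidate $i$ in group $k$, define
$$
w_t(i)=\mathbb P(i\in U_k\mid\mathcal H_t),\qquad z_t(i)=\mathbb P(i\in U_k,\ S_t=k\mid \mathcal H_t).
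$$
Their prior values are $1/N$ and $f/N$. The probability that `umTS` pulls $i$ is at most $z_t(i)$.

More generally, we call a policy *resampling* if it pulls each candidate $i$ with probability at most $w_t(i)$. This covers every policy that draws a fresh model from the posterior in each round and avoids arms that are suboptimal in all states of that model. Subject to this, it may plan in the sampled model however it likes.

### 3.3 Exploration in Bursts

For comparison we use a policy called `Burst`. Like `umTS`, it knows the prior. It divides time into slots of $\tau=\lceil16\varepsilon^{-2}\log n\rceil$ rounds and pulls one arm throughout each slot. The arm *passes* if its average reward in the slot exceeds $1/2+\varepsilon/4$.

> **Algorithm 1: `Burst`**, with parameter $\beta\in(0,1/4]$
>
> Initially no group has a *representative*, and the *incumbent* is a safe arm. In each slot, do one of the following.
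>
> 1. **Search**, with probability $\beta$. Pull a uniformly random candidate. If it passes, make it the representative of its group.
> 2. **Recheck**, with probability $\beta$. Choose a uniformly random group. Pull its representative, and make it the incumbent if it passes. If there is no representative, pull a safe arm.
> 3. **Exploit**, otherwise. Pull the incumbent. If it does not pass, make a safe arm the incumbent.

## 4 Analysis

### 4.1 The Posterior Does Not Concentrate

Let $T$ be the first round in which some candidate has $w_t(i)>3/N$ or $z_t(i)>5f/N$, with $T=\infty$ if there is none. Before $T$, `umTS` pulls each candidate with probability at most
$$
\gamma=15q/K,
$$
because $5f/N=5q/(mN)\le\gamma$. Our key lemma says that exploring this thinly keeps $T$ from arriving.

**Lemma 1.** *There is an absolute constant $c>0$ with the following property. Suppose that*
$$
\varepsilon\le\frac{c}{\log^2n}\,\min\Big\{1,\ \sqrt{\frac{Kp}{q}},\ \Big(\frac{M^2K^2p}{nq^4}\Big)^{1/4}\Big\}.\tag{1}
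$$
*If a policy pulls each candidate with probability at most $\gamma$ in every round $t<T$, then $\mathbb P(T\le n)\le n^{-4}$.*

The proof has three steps.

**Step 1: No arm reveals the state.** Between two redraws, an arm is pulled about $\gamma/p$ times at most. This yields roughly $\varepsilon^2\gamma/p\ll1$ nats about the state.

**Step 2: Neighboring models are indistinguishable.** Even when the model is given, the predicted mean of a special arm deviates from $1/2$ by only about $\varepsilon f\sqrt{\varepsilon^2\gamma/p}$. Over $n\gamma$ pulls, the evidence about the model totals roughly $n\varepsilon^4f^2\gamma^2/p$. This is quadratic in the exploration rate, and (1) makes it small.

**Step 3: The exploration stays thin.** A change of measure turns Step 2 into bounds on $w_t$ and $z_t$, which closes the loop.

### 4.2 Regret Bounds

**Theorem 1.** *If (1) holds, then `umTS` has*
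$$
\mathcal{BR}(n)\ge\varepsilon qn/8 .
$$
*When $M=2$ and $q=1/2$, the same bound holds for every resampling policy.*

Always pulling a safe arm costs at most $\varepsilon qn$. So under (1), `umTS` improves on never exploring by at most a constant factor. We now optimize the parameters for a given number of segments.

**Corollary 1.** *For every $2\le L\le n^{3/4}$, there is an instance with at most $L$ expected segments on which `umTS` has*
$$
\mathcal{BR}(n)\ge\frac{c}{\log^2n}\min\Big\{n,\ \sqrt{KLn},\ (M^2K^2Ln^3)^{1/5}\Big\}.
$$
*In particular, if also $n\ge\max\{KL,\,KL^3/M^4\}$, then the worst-case Bayes regret of `umTS` over priors and $M$-state chains is $\tilde\Theta(\sqrt{KLn})$.*

Thus, over long horizons, two recurring states are as hard for `umTS` as $L$ unrelated ones.

These instances use states that are rare and short, so $\tilde L$ can be much larger than $L$. When $q=1/2$, the expected number of segments is of order $\tilde L$, and we get the following.

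**Corollary 2.** *Let $q=1/2$, $p\ge1/n$, and $\tilde L=1+pn$.*

*(a) If $\varepsilon\le c\min\{1,\sqrt{Kp}\}/\log^2n$ and $n\log^8n\le c\,M^2K^2p/\varepsilon^4$, then `umTS` has $\mathcal{BR}(n)\ge\varepsilon n/16$.*

*(b) For a suitable $\varepsilon$, `umTS` has*
$$
\mathcal{BR}(n)\ge\frac c{\log^2n}\min\Big\{n,\ \sqrt{K\tilde Ln},\ \sqrt{MKn}\,\tilde L^{1/4}\Big\}.
$$
*For $M=2$, both parts hold for every resampling policy.*

Part (b) matches Proposition 1 up to logarithmic factors when $M^2\ge\tilde L$ and $n\ge K\tilde L$. It also rules out an additive bound $\tilde O(\sqrt{M(K+\tilde L)n})$ for `umTS`. With $M=2$, $\tilde L=K$, and $n\ge K^2$, that bound is exceeded by a factor of $\tilde\Omega(K^{1/4})$.

The additive rate is nevertheless attainable on these instances.

**Theorem 2.** *On every instance of Section 3.1 with at most $L$ expected segments, `Burst` with a suitable $\beta$ has*
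$$
\mathcal{BR}(n)\le C\sqrt{M(K+L)\,n\log n}.
$$

For example, with two states and $L=K$, Corollary 1 and Theorem 2 give the following regrets.

| Horizon | `umTS` | `Burst` |
|---|---|---|
| $n=K^4$ | $\tilde\Theta(K^3)$ | $\tilde O(K^{5/2})$ |
| $n=K^{3/2}$ | $\tilde\Theta(n)$ | $\tilde O(n^{5/6})$ |

We can also compare learning times. In Corollary 2(a), let $\varepsilon^2$ exceed $Mp$ by a polylogarithmic factor. The regret of `Burst` falls well below $\varepsilon n$ after $\tilde O(MK/\varepsilon^2)$ rounds. That of `umTS` is still at least $\varepsilon n/16$ after $\tilde\Omega(MK^2/\varepsilon^2)$ rounds.

## 5 Related Work

**Non-stationary Bandits.** The rate $\tilde O(\sqrt{KLn})$ is attained by Exp3.S (Auer et al., 2002) and by AdSwitch (Auer et al., 2019). `Burst` borrows from the latter the idea of checking an arm intensively at a random time. Min and Russo (2023) obtain the same rate for TS. The standard matching lower bound draws a new best arm in every segment, so it does not apply when only two arms are ever optimal. Zheng et al. (2019) and Azizi et al. (2022) design algorithms that improve on $\sqrt{KLn}$ in some regimes when the best arms recur. We know of no earlier lower bound for `umTS`.

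**Latent Bandits.** Zhou et al. (2021) and Li and Stoltz (2026) learn hidden Markov bandits, and compete with oracles that know the model but not the state. Kwon et al. (2022) learn episodic latent bandits from correlations between rewards within an episode. These are the correlations that `umTS` collects too slowly. The fact that a signal with zero mean is visible only through repeated samples, at an $\varepsilon^{-4}$ cost, is familiar from uniformity testing (Paninski, 2008). Our contribution is to show that the dynamics of TS hold it in this regime.

**Limits of Thompson Sampling.** Russo and Van Roy (2018) give examples where TS ignores actions that are informative about other actions. Liu et al. (2023) show that TS can pay for information that expires quickly. In our instances, the information that TS misses is permanent, and it can be obtained from arms that TS is already willing to pull.

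The closest idea is that resampling in every step prevents deep exploration in Markov decision processes (Russo et al., 2018). There, commitment is needed to reach distant states. Here, it is needed even though actions have no effect on the state.

Finally, Sellke and Valiant (2026) show that, in Bayesian bandits with independent arms, TS makes at most twice as many suboptimal pulls in expectation as any other policy. All of our gaps are of order $\varepsilon$. Hence one shared hidden two-state chain raises this ratio to $\tilde\Omega(\sqrt K)$.

## 6 Conclusions

A better analysis cannot improve the worst-case regret of `umTS` beyond $\sqrt{KLn}$, up to logarithmic factors, once $n\ge\max\{KL,KL^3/M^4\}$. To benefit reliably from recurring states, the algorithm itself has to change. On our instances, committing to an arm for a short time is enough.

For shorter horizons, we prove a polynomial separation but do not determine the worst-case rate. We do not know whether the terms $(M^2K^2Ln^3)^{1/5}$ and $\sqrt{MKn}\,\tilde L^{1/4}$, added to the known-model regret, bound the regret of `umTS` for all priors.

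## A Proofs

We use the following form of Freedman's (1975) inequality, obtained by centering the increments.

**Proposition 2.** *Let $(Y_t)$ be adapted to a filtration $(\mathcal F_t)$. Suppose that almost surely $|Y_t|\le b$, $\sum_t\mathbb E[Y_t^2\mid\mathcal F_{t-1}]\le v$, and $\sum_t|\mathbb E[Y_t\mid\mathcal F_{t-1}]|\le v$. Then for any $\ell>0$, with probability at least $1-2e^{-\ell}$, every partial sum has absolute value at most $v+\sqrt{2v\ell}+2b\ell$.*

We also use two elementary facts. If $P_x$ and $P_y$ are Bernoulli laws with means $x,y\in[1/4,3/4]$, then for $r\in\{0,1\}$,
$$
\Big|\log\frac{P_x(r)}{P_y(r)}\Big|\le4|x-y|,\qquad \mathrm{kl}(x,y)\le6(x-y)^2.\tag{2}
$$
All means in our instances lie in $[\mu_-,\mu_+]\subseteq[1/4,3/4]$, an interval of length $\varepsilon$.

### A.1 Proof of Lemma 1

Let $\ell=\lceil10\log n\rceil$. Since $f\le2q/M$ and $\gamma=15q/K$, condition (1) gives
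$$
\varepsilon\max\big\{1,\sqrt{\gamma/p}\big\}\le\frac{c_1}{\ell^2},\qquad \frac{n\varepsilon^4f^2\gamma^2}{p}\le\frac{c_1}{\ell^8},\tag{3}
$$
where $c_1$ is as small as we wish if $c$ is small.

Let $\mathcal Z$ be the set of redraw times. It splits the rounds into *epochs*. Given $\mathcal Z$, the states of the epochs are independent with law $\nu$. We condition on $\mathcal Z$ only in the analysis. The action probabilities are functions of $\mathcal H_t$, so they do not change under conditioning on $\mathcal Z$ or $\theta$.

**Step 1.** Let $\psi(r)=\log\big(P_{\mu_+}(r)/P_{\mu_-}(r)\big)$. For a candidate $i$, let $\lambda_t(i)$ be the sum of $\psi(R_u)$ over the rounds $u<t$ that lie in the epoch of $t$ and have $A_u=i$. Put
$$
\Xi=5000\,\varepsilon^2\ell^4n\gamma/p .
$$
Call a round $t\le n$ *regular* if $t\le T$ and every candidate $i$ satisfies
$$
\max_{u\le t}|\lambda_u(i)|\le\frac1{20\ell},\qquad\sum_{u\le t}\lambda_u(i)^2\le\Xi .
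$$
Regularity of $t$ is determined by $(\mathcal H_t,\mathcal Z)$, and the regular rounds form an initial interval. We claim that
$$
\mathbb P\big(\text{some }t\le\min\{T,n\}\text{ is not regular}\big)\le3n^2e^{-\ell}.\tag{4}
$$

Except with probability $ne^{-\ell}$, every epoch has length at most $\lceil\ell/p\rceil\le2\ell/p$. Fix such a $\mathcal Z$.

By (2), $|\psi|\le4\varepsilon$. For a reward with mean $x\in[\mu_-,\mu_+]$, the expectation of $\psi$ is $\mathrm{kl}(x,\mu_-)-\mathrm{kl}(x,\mu_+)$, which is at most $6\varepsilon^2$ in absolute value. Within one epoch, apply Proposition 2 to $\psi(R_t)\mathbf 1\{A_t=i,\,t<T\}$, with $b=4\varepsilon$ and $v=32\varepsilon^2\gamma\ell/p\le1$. Take a union bound over candidates and epochs. Except with probability $2nKe^{-\ell}$, all $i$ and all $t\le\min\{T,n\}$ satisfy
$$
|\lambda_t(i)|\le24\,\varepsilon\ell\max\big\{1,\sqrt{\gamma/p}\big\}\le\frac1{20\ell},\tag{5}
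$$
where the last step uses (3).

Next apply Proposition 2 to $\mathbf 1\{A_t=i,\,t<T\}$, with $b=1$ and $v=n\gamma\ge1$. Except with probability $2Ke^{-\ell}$, each candidate is pulled at most $4\ell n\gamma$ times before $T$.

We have $\lambda_t(i)\ne0$ only if $i$ was pulled earlier in the same epoch. So the number of rounds $t\le\min\{T,n\}$ with $\lambda_t(i)\ne0$ is at most
$$
\min\{n,\ 8\ell^2n\gamma/p\}\le8\ell^2n\min\{1,\gamma/p\}.
$$
Multiplying by the square of the middle expression in (5) gives at most $\Xi$. This proves (4).

**Step 2.** Call a model *sparse* if $|U_j|\le\ell$ for all $j$. Fix $\mathcal Z$ and two sparse models $\theta,\theta'$ that differ only in group $k$, where their special sets are $U_k$ and $U_k'$. Let
$$
\Lambda_t=\frac{\mathbb P(\mathcal H_t\mid\theta,\mathcal Z)}{\mathbb P(\mathcal H_t\mid\theta',\mathcal Z)}.
$$
We claim that
$$
\mathbb P\big(\Lambda_t>2\text{ for some regular }t\ \big|\ \theta,\mathcal Z\big)\le2e^{-\ell}.\tag{6}
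$$

Under $\theta$, the likelihood of the current epoch's rewards in state $j\ge1$, relative to state $0$, is
$$
\rho_t(j)=\exp\Big(\sum_{i\in U_j}\lambda_t(i)\Big).
$$
By Bayes' rule,
$$
x_t(j):=\mathbb P(S_t=j\mid\mathcal H_t,\theta,\mathcal Z)=\frac{f\rho_t(j)}{D_t},\qquad D_t=1+f\sum_{j=1}^m\big(\rho_t(j)-1\big).
$$
Define $\rho_t'$, $x_t'$, and $D_t'$ in the same way from $\theta'$. In a regular round, $\rho_t(j),\rho_t'(j)\in[0.95,1.06]$. Since $mf\le1/2$, we also have $D_t,D_t'\in[0.97,1.03]$. In particular,
$$
x_t(k)\le2f.\tag{7}
$$

Let $y_t(j)$ be the sum of $|\lambda_t(i)|$ over the arms of group $j$ that are special in $\theta$ or $\theta'$, and let
$$
y_t=y_t(k)+f\sum_{j=1}^my_t(j).
$$
This is a nonnegative combination of the $|\lambda_t(i)|$ with total weight at most $3\ell$. By Minkowski's inequality,
$$
\sum_{t\text{ regular}}y_t^2\le9\ell^2\,\Xi.\tag{8}
$$

In a regular round, $|\rho_t(j)-1|\le1.06\,y_t(j)$, and the same holds for $\rho_t'$. Moreover, $|D_t-D_t'|\le1.06f\,y_t(k)$, and $\rho_t(j)=\rho_t'(j)$ for $j\ne k$. Therefore
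$$
|x_t(k)-f|\le2fy_t,\qquad|x_t'(k)-f|\le2fy_t,\qquad|x_t(j)-x_t'(j)|\le2f^2y_t\quad(j\ne k).
$$

Under $\theta$, the predicted mean of a special arm of group $j$ is $1/2+\varepsilon(x_t(j)-f)$. Let $d_t(a)$ be the difference between the predicted means of arm $a$ under $\theta$ and $\theta'$. There are three cases.

- For the at most $2\ell$ arms in $U_k\cup U_k'$, we have $|d_t(a)|\le4\varepsilon fy_t$.
- For the at most $m\ell$ special arms of other groups, we have $|d_t(a)|\le2\varepsilon f^2y_t$.
- For all other arms, $d_t(a)=0$.

Hence, in a regular round $t<T$,
$$
\mathbb E\big[d_t(A_t)^2\mid\mathcal H_t,\theta,\mathcal Z\big]\le\gamma\ell\,(32+4mf^2)\,\varepsilon^2f^2y_t^2\le36\,\gamma\ell\varepsilon^2f^2y_t^2.\tag{9}
$$

Let $Y_t=\log(\Lambda_{t+1}/\Lambda_t)$ if $t$ is regular and $t<T$, and let $Y_t=0$ otherwise. For every regular $t$, $\log\Lambda_t=\sum_{u<t}Y_u$.

The action probabilities cancel in $\Lambda_t$. So (2) gives $|Y_t|\le4|d_t(A_t)|\le4\varepsilon$, and the conditional mean of $Y_t$ given the past and $A_t$ lies in $[0,6d_t(A_t)^2]$. By (8), (9), and (3), Proposition 2 applies with $b=4\varepsilon$ and
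$$
v=16\cdot36\,\gamma\ell\varepsilon^2f^2\cdot9\ell^2\,\Xi\le C\ell^7\,\frac{n\varepsilon^4f^2\gamma^2}p\le\frac{Cc_1}\ell.
$$
For small $c_1$, we have $v+\sqrt{2v\ell}+8\varepsilon\ell\le\log2$. This proves (6).

**Step 3.** Fix $t\le n$ and a candidate $i$ in group $k$. Draw $\theta$ from the prior, and obtain $\theta'$ by replacing $U_k$ with an independent copy. Under $\mathbb P$, the rewards are generated from $\theta$. Let $\mathbb P'$ be the law under which they are generated from $\theta'$.

On $(\theta,\theta',\mathcal Z,\mathcal H_t)$, the density of $\mathbb P$ with respect to $\mathbb P'$ is $\Lambda_t$. Under $\mathbb P'$, the history has the same marginal law as under $\mathbb P$, and it is independent of $U_k$.

Let $\mathcal E$ be the event that $\theta$ and $\theta'$ are sparse, $t$ is regular, and $\Lambda_t\le2$. For each group,
$$
\mathbb P(|U_j|>\ell)\le\binom N\ell N^{-\ell}\le\frac1{\ell!}\le e^{-\ell}.
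$$
Together with (4) and (6), this gives
$$
\mathbb P(T\ge t,\ \mathcal E^c)\le(3n^2+m+3)e^{-\ell}\le\delta:=4n^{-8}.
$$

Let $B\subseteq\{T\ge t\}$ be determined by $\mathcal H_t$. Changing measure,
$$
\mathbb P(B,\ i\in U_k,\ \mathcal E)\le2\,\mathbb P'(B,\ i\in U_k)=\frac{2\,\mathbb P(B)}N .
$$
Conditioning on $(\theta,\theta',\mathcal Z,\mathcal H_t)$ and using (7), we also get
$$
\mathbb P(B,\ i\in U_k,\ S_t=k,\ \mathcal E)\le\frac{4f\,\mathbb P(B)}N .
$$
Consequently,
$$
\mathbb E[w_t(i)\mathbf 1_B]\le\frac{2\,\mathbb P(B)}N+\delta,\qquad\mathbb E[z_t(i)\mathbf 1_B]\le\frac{4f\,\mathbb P(B)}N+\delta .
$$

For $B=\{T=t,\ w_t(i)>3/N\}$, the first inequality gives $\mathbb P(B)\le N\delta$. For $B=\{T=t,\ z_t(i)>5f/N\}$, the second gives $\mathbb P(B)\le N\delta/f$. Finally, $N/f=mN/q\le K/q\le2n$. Summing over $t$ and $i$,
$$
\mathbb P(T\le n)\le nK\cdot4n\delta\le16n^{-5}\le n^{-4}.\qquad\blacksquare
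$$

### A.2 Proof of Theorem 1

We saw in Section 4.1 that `umTS` satisfies the hypothesis of Lemma 1. If $M=2$ and $q=1/2$, so does any resampling policy, because $3/N=3/(K-1)\le\gamma$.

Call round $t$ an *opportunity* if $S_t\ge1$ and $U_{S_t}\ne\emptyset$. This has probability at least $(1-1/e)q$. Call it a *hit* if, in addition, $A_t\in U_{S_t}$.

Given $\mathcal H_t$, the action is independent of $(\theta,S_t)$. Setting $z_t=0$ on safe arms, we get
$$
\mathbb P(\text{hit in round }t)=\mathbb E[z_t(A_t)]\le\frac{5f}N+\mathbb P(T\le n)\le\frac{15q}K+n^{-4}\le\frac q{10}.
$$
So each round is a missed opportunity with probability at least $q/2$. Each missed opportunity costs at least $\varepsilon/4$. $\blacksquare$

### A.3 Proofs of Corollaries 1 and 2

For Corollary 1, take
$$
q=\min\Big\{\frac12,\ \sqrt{\frac{KL}n},\ \Big(\frac{M^2K^2L}{n^2}\Big)^{1/5}\Big\},\qquad p=\frac L{4nq}.
$$
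We have $q\ge K/(2n)$ because $K\le n$, and $p\le1$ because $L\le n^{3/4}$.

Two independent draws from $\nu$ differ with probability at most $2q$. So the expected number of segments is at most $1+2npq=1+L/2\le L$. Moreover,
$$
\frac{Kp}q=\frac{KL}{4nq^2}\ge\frac14,\qquad\frac{M^2K^2p}{nq^4}=\frac{M^2K^2L}{4n^2q^5}\ge\frac14.
$$
Hence (1) holds with $\varepsilon=c/(2\log^2n)$, and Theorem 1 gives the lower bound.

The minimum in the corollary equals $\sqrt{KLn}$ exactly when $n\ge KL$ and $n\ge KL^3/M^4$. In that case, Proposition 1 gives the matching upper bound.

Corollary 2 is Theorem 1 with $q=1/2$. The conditions of part (a) imply (1) if their constant is small enough. For part (b), take equality in (1) and use $pn\ge\tilde L/2$. $\blacksquare$

### A.4 Proof of Theorem 2

Let $\beta_0=\varepsilon^{-1}\sqrt{M(K+L)\log(n)/n}$. Every round costs at most $\varepsilon$, so if $\beta_0>1/4$ the claim holds for any policy. Otherwise take $\beta=\beta_0$. Fix $\theta$ and a state sequence with $L'$ segments.

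By Hoeffding's inequality, an arm whose mean is at most $1/2$ throughout a full slot passes with probability at most $e^{-\tau\varepsilon^2/8}\le n^{-2}$. The same bound holds for the failure of an arm whose mean is $\mu_+$ throughout.

We analyze an idealized run in which such erroneous outcomes are corrected. It differs from the real run with probability at most $1/n$, which changes the regret by at most $1$. In the idealized run, every representative is special.

Search and recheck slots cost at most $2\beta\varepsilon n$ in expectation. At most $L'$ slots are incomplete or contain a change of state. Call the other slots *clean*. We count the clean exploit slots with a suboptimal incumbent in three cases.

1. *The safe arms are optimal.* Every candidate fails in such slots. So there is at most one suboptimal clean exploit slot per segment.

2. *The state is $k$, $U_k\ne\emptyset$, and group $k$ has no representative.* Each such clean slot produces a representative with probability at least $\beta/K$, and a group that has one always keeps one. The expected number of these slots, over all groups, is at most $mK/\beta$.

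3. *The state is $k$ and group $k$ has a representative.* Each clean slot makes it the incumbent with probability at least $\beta/m$. The incumbent then stays in $U_k$ for the remaining clean slots of the segment, since arms in $U_k$ pass and all other candidates fail. The expected wait is at most $m/\beta$ slots per segment.

Each slot costs at most $\tau\varepsilon\le17\varepsilon^{-1}\log n$. Since $\mathbb E[L']\le L$,
$$
\mathcal{BR}(n)\le1+2\beta\varepsilon n+\frac{17\log n}\varepsilon\Big(2L+\frac{m(K+L)}\beta\Big)\le C\sqrt{M(K+L)\,n\log n}.\qquad\blacksquare
$$

### A.5 Proof of Proposition 1

We include the argument of Min and Russo for completeness. Russo and Van Roy (2016, Proposition 3) bound the information ratio of TS with $K$ arms and rewards in $[0,1]$. Given $\mathcal H_t$, the squared expected regret in round $t$ is at most $K/2$ times the mutual information between $A_{t,*}$ and $(A_t,R_t)$.

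This information can only grow if we replace $A_{t,*}$ by the whole sequence of optimal arms. By the chain rule and the Cauchy–Schwarz inequality, $\mathcal{BR}(n)\le\sqrt{KnH/2}$, where $H$ is the entropy of that sequence.

At most $(nK)^j$ sequences have exactly $j$ constant pieces. Giving each of them weight $(2nK)^{-j}$ yields total weight at most $1$, so $H\le L\log(2nK)$. If $\theta$ is known, at most $M$ arms are ever optimal or pulled, and $K$ can be replaced by $M$. $\blacksquare$
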